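# Small nonlinearities create bad valleys for almost all labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss surface of one-hidden-layer networks on typical data. Yun, Sra and Jadbabaie proved that ReLU-like networks have spurious local minima whenever a linear model cannot fit the data. Those minima can be escaped without raising the risk, and their construction needs an activation with a linear piece. We prove that, for almost every dataset with inputs in convex position, every network of width at least two that cannot fit the data has a *spurious valley*: an open region from which no descent path approaches the optimal risk. This holds for ReLU, Leaky-ReLU, ELU, softplus and many other convex activations, and for general strictly convex regression losses. For GELU, SiLU and Mish we need no geometric assumption. With more than twice as many samples as parameters, almost every dataset has a spurious local minimum in a spurious valley under every sufficiently small weight decay. Finally, for convex activations, squared loss and random labels, it suffices that the convex hull of the inputs have a few times more vertices than the network has parameters.

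## 1 Introduction

Training a neural network means minimizing a nonconvex empirical risk by local steps. For linear networks the nonconvexity is harmless, in the sense that local minima are global (Kawaguchi, 2016). Yun et al. (2019) showed how fragile this is. For one hidden layer of width at least two, squared loss and a ReLU-like activation, their main theorem gives spurious local minima on every dataset with distinct inputs that no linear model fits.

That theorem applies to typical data, but its minima are weak obstacles. They contain a neuron with output weight zero, which can be moved at no cost to a useful position and then switched on. The construction also says nothing about softplus or GELU, which have no linear piece.

A stronger obstacle is a *spurious valley*. For a continuous function $\ell$, we mean by this a connected component $U$ of a set $\{\ell<\alpha\}$ such that $\inf_U\ell>\inf\ell$. The set $U$ is open, and every descent path that starts in $U$ stays a fixed amount above the optimal risk. Spurious valleys are known for specially chosen data. We show that they occur for typical data.

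### 1.1 What has been shown before?

The theorem of Yun et al. was extended to deep networks, general losses and piecewise linear activations by He et al. (2020) and Liu (2021). Ding et al. (2019) and Christof & Kowalczyk (2024) treat activations with an affine segment. These results cover essentially all datasets, but they need the affine segment and do not establish spurious valleys.

For smooth activations, the known results choose the labels. Yun et al. give one three-point dataset, and Petzka & Sminchisescu (2021) construct examples for wide sigmoid networks. For generic inputs, Ding et al. (2019) obtain a null set of bad labels for general smooth activations, and a set of positive measure for sigmoid with scalar inputs. Christof (2021) shows that regularization does not in general remove spurious minima.

Results on valleys also choose the data. Venturi et al. (2018) prove that there are no spurious valleys once the width reaches the number of samples. They also construct adversarial distributions that have valleys, and point out that this negative result is worst-case. Sharifnassab et al. (2020) and Li et al. (2018) construct training sets with suboptimal basins in narrower networks. For the population risk, Safran & Shamir (2018), Zimmermann et al. (2026) and Huang et al. (2026) find spurious minima for particular targets.

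We know of no earlier theorem that gives spurious valleys for almost all labels. Nor do we know of one that gives spurious minima of one-hidden-layer networks for almost all labels without an affine segment.

### 1.2 Contributions and overview of results

- **Convex activations.** For almost every dataset with inputs in convex position, Theorem 1 gives a spurious valley at every width $k\ge2$ at which the network cannot fit the data. For ReLU-like activations the valley contains a local minimum. For the others it does so under any sufficiently small weight decay.
- **GELU-like activations.** Theorem 2 gives spurious local minima inside bounded spurious valleys for almost every dataset, with no condition on the geometry of the inputs. It assumes small weight decay and more than twice as many samples as parameters.
- **General inputs.** For random labels, Theorem 3 replaces convex position by a lower bound on the number of vertices of the convex hull. The failure probability is exponentially small in that number.

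Using the signs of the output weights as a barrier is an idea from the adversarial construction of Venturi et al. (2018). The difficulty for typical data is to show that two sign patterns have *different* optimal risks when neither optimum can be computed. For Theorem 1 we do this by differentiating the optimal risks with respect to the data. The derivative in the labels is the classical envelope argument (Danskin, 1967). The derivative in the inputs then forces a tied optimum to be affine, which we show is impossible.

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the standard basis vectors. "Null" and "almost every" refer to Lebesgue measure. An input is a *vertex* if it is not in the convex hull of the other inputs. The inputs are in *convex position* if all of them are vertices.

## 2 Convex activations: bad valleys exist for most data

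A dataset consists of inputs $X=(x_1,\dots,x_m)\in\mathbb R^{d\times m}$ and labels $Y\in\mathbb R^m$. A network of width $k$ computes
$$F_\theta(x)=c+\sum_{j=1}^k a_j\,h(w_j^Tx+b_j)$$
and has $P=k(d+2)+1$ parameters. Its prediction vector is $F_\theta(X)=(F_\theta(x_i))_{i\in[m]}$. Define
$$L(f)=\sum_{i=1}^m\phi(f_i-y_i),\qquad \ell(\theta)=L(F_\theta(X)),\qquad \ell_\lambda(\theta)=\ell(\theta)+\lambda\|\theta\|^2 .$$

The following assumptions hold throughout the paper.

- **(S1)** The loss $\phi$ is differentiable and strictly convex, with $\phi(0)=\phi'(0)=0$.
- **(S2)** The activation $h$ is continuous, and the slopes $s_\pm=\lim_{t\to\pm\infty}h(t)/t$ satisfy $-\infty<s_-<s_+\le\infty$.
- **(S3)** Both $h$ and $\phi$ are *tame*, that is, definable in one fixed o-minimal expansion of the real field.

Assumption (S3) holds for functions built in finitely many pieces from arithmetic operations, $\exp$, $\log$ and $\operatorname{erf}$. Appendix A1 states the standard facts (T1)–(T3) that we use. The losses $t^2/2$, $|t|^p$ with $p>1$, and $\log\cosh t$ are all allowed.

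We call $h$ *ReLU-like* if it equals $s_+t$ for $t\ge0$ and $s_-t$ for $t<0$. Replacing $h$ by $-h$ only flips the output weights, so our results also hold for $-h$. They therefore include every activation in the main theorem of Yun et al.

For a sign pattern $\sigma\in\{\pm1\}^k$, let $\Theta_\sigma=\{\theta:\sigma_ja_j\ge0\text{ for all }j\}$. Its boundary $\partial\Theta_\sigma$ consists of its points with some $a_j=0$. Put
$$v_\sigma=\inf_{\Theta_\sigma}\ell,\qquad \beta_\sigma=\inf_{\partial\Theta_\sigma}\ell,\qquad v_\sigma^\lambda=\inf_{\Theta_\sigma}\ell_\lambda .$$
The subscripts $+$ and $-$ denote the all-positive and all-negative patterns.

### 2.1 Main results and discussion

**Theorem 1.** *Fix $d$ and $m$, and assume:*

- **(C1.1)** *The activation $h$ is convex.*
- **(C1.2)** *The width satisfies $k\ge2$.*

*There is a closed null set $\mathcal N$ of datasets with the following property. Let $(X,Y)\notin\mathcal N$ satisfy:*

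- **(C1.3)** *The inputs are in convex position.*
- **(C1.4)** *Some sign pattern $\sigma$ has $v_\sigma>0$. In particular, it suffices that $\inf\ell>0$.*

*Then some sign pattern $\sigma$ satisfies*
$$\inf\ell<v_\sigma<\beta_\sigma .\tag{1}$$
*Consequently:*

1. *The risk $\ell$ has a spurious valley.*
2. *If $h$ is ReLU-like, some spurious valley contains a local minimum of $\ell$.*
3. *For all sufficiently small $\lambda>0$, the risk $\ell_\lambda$ has a bounded spurious valley containing a local minimum.*

The theorem covers ReLU, Leaky-ReLU, ELU with parameter at most one, softplus, squared ReLU and the exponential. It also covers $t+\epsilon\log(1+e^t)$ for every $\epsilon>0$, so an arbitrarily small smooth nonlinearity is enough.

Condition (C1.4) is almost always satisfied by an underparameterized network. For fixed $X$, the closure of the set of prediction vectors has dimension at most $P$, by (T3). Hence
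$$m>P\quad\Longrightarrow\quad \inf\ell>0\ \text{ for every }X\text{ and almost every }Y.\tag{2}$$
Some restriction of this kind is necessary, because there are no spurious valleys when $k\ge m$ (Venturi et al., 2018).

Condition (C1.3) is open. It holds for distinct points on a sphere, for distinct binary vectors, and for small perturbations of either. It is also the typical situation in high dimension.

**Corollary 1.** *Let $h$ be convex, and let the inputs be i.i.d. nondegenerate Gaussian vectors. Let $y_i=f_0(x_i)+\xi_i$, where $f_0$ is any measurable function and the noise vector $\xi$ has a density and is independent of $X$. With probability at least $1-m^22^{-d/2}$, the conclusions of Theorem 1 hold simultaneously for all widths $2\le k<(m-1)/(d+2)$.*

*Proof.* The dataset has a density, so it almost surely avoids the null sets in Theorem 1 and (2). Convex position is affinely invariant, so we may take the inputs to be standard Gaussian. If $x_i$ is not a vertex, then $x_i^Tx_l\ge\|x_i\|^2$ for some $l\ne i$. For each pair $(i,l)$ this has probability at most $\mathbb E e^{-\|x_i\|^2/2}=2^{-d/2}$. A union bound finishes the proof. ∎

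The target $f_0$ is arbitrary and the noise can be as small as we like. In particular, the corollary applies to every teacher network with slightly noisy labels.

### 2.2 Analysis of Theorem 1

The proof has four steps. We first show that (1) implies the three conclusions. We then show that each sign pattern with positive optimal risk is enclosed by a barrier. Next we prove that the patterns $+$ and $-$ almost never tie. The last step combines these facts.

**Step 1: A barrier gives a valley.**

**Lemma 1.** *Let $\lambda\ge0$ and $v^\lambda_\sigma<\beta_\sigma$. Then $\{\ell_\lambda<\beta_\sigma\}$ has a component $U$ in the interior of $\Theta_\sigma$. If $\lambda>0$ or $h$ is ReLU-like, $U$ can be chosen to contain a local minimum of value $v_\sigma^\lambda$. The set $U$ is bounded if $\lambda>0$, and is a spurious valley if $\inf\ell_\lambda<v_\sigma^\lambda$.*

*Proof.* The sublevel set meets $\Theta_\sigma$ and misses its boundary. So every component that meets $\Theta_\sigma$ lies in its interior, and $\ell_\lambda\ge v_\sigma^\lambda$ on that component. If $v_\sigma^\lambda$ is attained, the minimizer is interior and hence a local minimum, and we take its component.

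For $\lambda>0$, attainment and boundedness follow from the coercivity of $\ell_\lambda$. For $\lambda=0$ and ReLU-like $h$, absorb $|a_j|$ into $(w_j,b_j)$. The prediction vectors of $\Theta_\sigma$ then form a finite union of linear images of polyhedral cones, one for each activation pattern. This set is closed, and $L$ is coercive by (S1), so the infimum is attained. ∎

As $\lambda\downarrow0$, we have $v_\sigma^\lambda\to v_\sigma$ and $\inf\ell_\lambda\to\inf\ell$. Thus (1) and Lemma 1 give conclusions 1–3.

**Step 2: An idle neuron can be used with either sign.**

Write $z(w,b)=(h(w^Tx_i+b))_{i\in[m]}$. Let $C\subseteq\mathbb R^m$ be the closed convex cone generated by $\pm\mathbf 1$ and all vectors $z(w,b)$. Call a vector *affine* if it has the form $(g^Tx_i+c)_{i\in[m]}$. This step does not use convexity of $h$.

**Lemma 2.**

*(a) Every affine vector is a limit of vectors $a\,z(w,b)+c\mathbf 1$ with $a>0$, and so belongs to $C$.*

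*(b) If $x_i$ is a vertex, then $e_i\in C$.*

*(c) If the inputs are in convex position, then $C=\mathbb R^m$.*

*Proof.* (a) The function $h$ is continuous and nonconstant, and is piecewise $C^1$ by (T2). Hence $h'(b_0)\ne0$ for some $b_0$. As $\epsilon\downarrow0$,
$$\epsilon^{-1}\big(z(\epsilon g/h'(b_0),\,b_0)-h(b_0)\mathbf 1\big)\longrightarrow(g^Tx_i)_{i\in[m]} .$$

(b) Choose an affine function $u$ with $u(x_i)=1$ and $u(x_l)<0$ for $l\neq i$. Put $h_0(t)=h(t)-s_-t$. By (a), the vector $(h_0(tu(x_l)))_{l\in[m]}$ lies in $C$. As $t\to\infty$, we have $h_0(t)/t\to s_+-s_-\in(0,\infty]$, while $h_0(tu(x_l))/t\to0$ for $l\ne i$. Dividing the vector by $h_0(t)$ and taking the limit gives $e_i$.

(c) Use (b) and the identity $-e_i=\sum_{l\ne i}e_l-\mathbf 1$. ∎

For smooth activations the infimum $v_\sigma$ need not be attained, so we work with limits. A *limit fit* of $\Theta_\sigma$ is a vector $f=\lim F_{\theta_n}(X)$, where $\theta_n\in\Theta_\sigma$ and $\ell(\theta_n)\to v_\sigma$. Since $L$ is coercive, every minimizing sequence has a subsequence that gives a limit fit, and $L(f)=v_\sigma$.

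For a limit fit $f$, put $\rho=\nabla L(f)$, so that $\rho_i=\phi'(f_i-y_i)$. Shifting the output bias shows that $L(f+t\mathbf 1)\ge L(f)$ for all real $t$. Together with (S1), this gives
$$\sum_i\rho_i=0,\qquad\text{and}\qquad \rho=0\iff v_\sigma=0.\tag{3}$$

**Lemma 3.** *If $v_\sigma=\beta_\sigma$, there are a limit fit of $\Theta_\sigma$ and an index $j$ such that $\sigma_j\langle\rho,z\rangle\ge0$ for all $z\in C$. In particular, if $C=\mathbb R^m$ and $v_\sigma>0$, then $v_\sigma<\beta_\sigma$.*

*Proof.* Take a minimizing sequence in $\partial\Theta_\sigma$. Pass to a subsequence along which $a_j=0$ for one fixed $j$ and the predictions converge to a limit fit $f$.

Fix $w$, $b$ and $t\ge0$. Replacing neuron $j$ by $(\sigma_jt,w,b)$ keeps the sequence in $\Theta_\sigma$. Hence
$$L\big(f+t\sigma_jz(w,b)\big)\ge v_\sigma=L(f).$$
Differentiating at $t=0$ gives $\sigma_j\langle\rho,z(w,b)\rangle\ge0$. By (3), this inequality extends to all of $C$. If $C=\mathbb R^m$, it forces $\rho=0$, and so $v_\sigma=0$. ∎

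**Step 3: The convex and concave optima almost never tie.**

Now let $h$ be convex. Networks in $\Theta_+$ are convex functions of $x$, and networks in $\Theta_-$ are concave. We regard $v_+$ and $v_-$ as functions of the dataset, and identify the patterns $\pm$ with the numbers $\pm1$.

**Lemma 4.** *Let $\sigma\in\{+,-\}$, let $v_\sigma$ be $C^1$ near $(X,Y)$, and let $f$ be a limit fit of $\Theta_\sigma$. Then $\nabla_Yv_\sigma=-\rho$. Moreover, if $\rho_i>0$ and $g=\rho_i^{-1}\nabla_{x_i}v_\sigma$, then*
$$\sigma\big(f_l-f_i-g^T(x_l-x_i)\big)\ge0\qquad\text{for all }l\in[m].\tag{4}$$

*Proof.* Let $F_n=F_{\theta_n}$ be a sequence defining $f$. Evaluating the same networks on other labels $Y'$ gives
$$v_\sigma(X,Y')\le\sum_l\phi(f_l-y'_l),$$
with equality at $Y'=Y$. Both sides are differentiable there, so their gradients agree. This proves the first claim.

For the second claim, we slide the $i$-th data point along the graph of $F_n$. Fix $l$, and put
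$$q=\sigma(x_l-x_i),\qquad D_n(t)=F_n(x_i+tq)-F_n(x_i).$$
For $0\le t\le1$,
$$D_n(t)\le t\sigma\big(F_n(x_l)-F_n(x_i)\big).\tag{5}$$
For $\sigma=+$ this is convexity. For $\sigma=-$ it is concavity, applied to $x_i=\frac1{1+t}(x_i+tq)+\frac t{1+t}x_l$.

The functions $F_n$ may become arbitrarily steep, so we fix the total length of the move. Given a small $\delta>0$, the intermediate value theorem provides $t_n\in(0,\delta]$ with $t_n+|D_n(t_n)|=\delta$. Replace $(x_i,y_i)$ by
$$(x_i+t_nq,\ y_i+D_n(t_n)).$$
All residuals of $F_n$ are unchanged. So the value of $v_\sigma$ at the new dataset is at most $\ell(\theta_n)$.

Along a subsequence, $(t_n,D_n(t_n))\to\delta(\tau_\delta,\eta_\delta)$. By (5), the pair $(\tau_\delta,\eta_\delta)$ lies in the compact set
$$K=\{(\tau,\eta):\ \tau\ge0,\ \ \tau+|\eta|=1,\ \ \eta\le\tau\sigma(f_l-f_i)\}.$$
By continuity, moving $(x_i,y_i)$ by $\delta(\tau_\delta q,\eta_\delta)$ does not increase $v_\sigma$. Since $\nabla_{x_i}v_\sigma=\rho_ig$ and $\partial v_\sigma/\partial y_i=-\rho_i$, a first-order expansion gives
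$$\delta\rho_i\big(\tau_\delta\,g^Tq-\eta_\delta\big)\le o(\delta).$$
Let $(\tau,\eta)\in K$ be a limit point of these pairs as $\delta\downarrow0$. Because $\rho_i>0$,
$$\tau\,g^Tq\le\eta\le\tau\sigma(f_l-f_i).$$
If $\tau=0$, then $\eta=0$, which is impossible in $K$. So $\tau>0$, and dividing by $\tau$ gives (4). ∎

**Proposition 1.** *Let $h$ be convex and $k\ge2$. There is a closed null set $\mathcal N$ such that every dataset outside $\mathcal N$ with $0<v_+<\beta_+$ satisfies $v_+\ne v_-$.*

*Proof.* The functions $v_+$ and $v_-$ are tame by (T1). By (T2), outside a closed null set $\mathcal N$ both are $C^1$, and their gradients agree wherever their values agree.

Suppose that a dataset outside $\mathcal N$ has $0<v_+=v_-<\beta_+$. Take limit fits $f^+$ of $\Theta_+$ and $f^-$ of $\Theta_-$. Equality of the label gradients and Lemma 4 give
$$\phi'(f_i^+-y_i)=\phi'(f_i^--y_i)\qquad\text{for all }i.$$
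Since $\phi'$ is strictly increasing, $f^+=f^-$. Call this vector $f$.

By (3), some $\rho_i$ is positive. The input gradients also agree, so the vector $g$ in Lemma 4 is the same for both signs. The two versions of (4) yield
$$f_l=f_i+g^T(x_l-x_i)\qquad\text{for all }l.$$
Thus $f$ is affine. By Lemma 2(a), it is a limit of predictions that use a single positive neuron. Since $k\ge2$, these predictions come from $\partial\Theta_+$. Hence $\beta_+\le L(f)=v_+$, a contradiction. ∎

Ties do occur on exceptional datasets. With squared loss and alternating labels $\pm1$ on a regular polygon with an even number of vertices, a rotation sends $Y$ to $-Y$, and so $v_+=v_-$.

**Step 4: Choosing the bad sign pattern.**

Let $(X,Y)\notin\mathcal N$ satisfy (C1.3) and (C1.4). By Lemmas 2(c) and 3, we have $v_\sigma<\beta_\sigma$ whenever $v_\sigma>0$.

If $\inf\ell=0$, the pattern given by (C1.4) satisfies (1). If $\inf\ell>0$, then $0<v_\pm<\beta_\pm$. Proposition 1 gives $v_+\ne v_-$, and the pattern with the larger value satisfies (1). This proves Theorem 1. ∎

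## 3 "GELU-like" networks: bad local minima for almost all data

The activations GELU, SiLU and Mish behave like ReLU at large scale but are not convex, so Lemma 4 does not apply. Their nonconvexity also helps: it creates barriers for any distinct inputs.

### 3.1 Main results and discussion

**Theorem 2.** *Let $d,k\ge1$, and assume:*

- **(C2.1)** *The activation $h$ is real analytic on $\mathbb R$ and not convex, and $s_+<\infty$.*
- **(C2.2)** *The number of samples satisfies $m>2P$.*

*For almost every dataset there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$:*

1. *The interior of each of the $2^k$ sets $\Theta_\sigma$ contains a local minimum of $\ell_\lambda$.*
2. *At least one of these minima lies in a bounded spurious valley of $\ell_\lambda$.*

Assumptions (S2), (S3) and (C2.1) hold for
$$\tfrac t2\big(1+\operatorname{erf}(t/\sqrt2)\big),\qquad \frac{t}{1+e^{-t}},\qquad t\tanh\log(1+e^t),$$
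which are GELU, SiLU and Mish. Each is tame and analytic, with $s_-=0$ and $s_+=1$. None is convex, because each is negative on $(-\infty,0)$ and tends to zero at $-\infty$.

The minima in Theorem 2 have all output weights nonzero, so they are not collapsed solutions created by the regularizer. The barriers around them are already present at $\lambda=0$. We use weight decay to ensure that the optima are attained, which allows us to rule out a tie. The proof is in Appendix A2.

Yun et al. raised the possibility that regularization changes their negative conclusions. Theorems 1 and 2 show that, in the regimes considered here, small weight decay leaves bad minima in place for typical data.

## 4 Bad valleys without convex position

We return to convex activations. In low dimension most inputs are usually not vertices. For random labels, a moderate number of vertices is enough.

### 4.1 Main results and discussion

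**Theorem 3.** *Let $h$ be convex, $k\ge2$ and $\phi(t)=t^2/2$. The following holds for almost every $X$. If $n$ of the inputs are vertices and $Y\sim N(0,I_m)$, then (1) and conclusions 1–3 of Theorem 1 hold with probability at least*
$$1-2^{P+1}(3/4)^n .$$

For $n\ge3P$ the failure probability is at most $2\cdot0.95^n$, however many inputs lie inside the hull. Property (1) is unchanged by positive scaling of $Y$. The theorem therefore also bounds the fraction of label directions that have no spurious valley. The proof is in Appendix A3.

## 5 Discussion and future work

We showed that typical data create spurious valleys, from which no descent path escapes, and that an affine segment in the activation is not needed. For convex activations and generic data in convex position, a network of width at least two can be free of spurious valleys only if every sign pattern fits the data arbitrarily well.

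The stronger conclusion needs hypotheses that the earlier theorems on local minima do not. A restriction on width is unavoidable. We do not know how far convex position can be relaxed for almost all labels, or whether weight decay can be removed from Theorem 2. Our arguments do not cover deep networks, sigmoid or tanh, or exactly discrete labels, which form a null set. They also give no lower bound on the two gaps in (1). Such bounds would help decide when noise or large steps can carry an algorithm out of these valleys.

## A1 Facts about tame sets

There is an o-minimal expansion of the real field in which $\exp$ and $\operatorname{erf}$ are definable (Speissegger, 1999). The following facts hold in every o-minimal expansion of the real field (van den Dries, 1998, Chapters 1, 3, 4 and 7).

**(T1) Closure properties.** Sets and functions defined from tame ones by first-order formulas are tame. This includes images, closures and finite-valued infima over tame families.

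**(T2) Cell decomposition.** Given finitely many tame subsets of $\mathbb R^N$ and tame functions on $\mathbb R^N$, there is a finite partition of $\mathbb R^N$ into $C^1$ submanifolds, called cells, such that each given set is a union of cells and each given function is $C^1$ on each cell. The union of the non-open cells is closed and null.

Apply this to two tame functions $u,v$ and the set $\{u=v\}$. Outside a closed null set, both functions are $C^1$, and equality at a point implies equality on a neighborhood. Their gradients then agree at that point.

**(T3) Dimension.** Tame maps do not increase the dimension of a tame set, and taking the closure preserves it. If every fiber of a tame set over $\mathbb R^p$ has dimension at most $r$, the set has dimension at most $p+r$. A tame subset of $\mathbb R^N$ is measurable. It is null if and only if it has empty interior, and if and only if its dimension is less than $N$. A null tame subset of $\mathbb R$ is finite.

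## A2 Proof of Theorem 2

**Step 1: Barriers exist for distinct inputs.** We claim that $C=\mathbb R^m$ whenever the inputs are distinct. Otherwise, separation gives a vector $r\ne0$ with $\langle r,z\rangle\ge0$ for all $z\in C$. By Lemma 2(a), $r$ is orthogonal to every affine vector.

Choose $w$ so that the numbers $t_i=w^Tx_i$ are distinct. By the Vandermonde determinant, there is a least integer $p\ge0$ with $\mu=\sum_ir_it_i^p\ne0$. Orthogonality to affine vectors gives $p\ge2$. For every $b$, as $\epsilon\downarrow0$,
$$0\le\sum_ir_i\,h(b+\epsilon t_i)=\frac{\mu\,h^{(p)}(b)}{p!}\,\epsilon^p+O(\epsilon^{p+1}).$$
So $h^{(p)}$ does not change sign.

If $p=2$, then $h$ is convex or concave. The first is excluded by (C2.1), and the second by $s_-<s_+$.

If $p\ge3$, then $h^{(p-1)}$ is monotone, so it has limits in $[-\infty,\infty]$ at both ends of the line. A nonzero limit would make $|h(t)|$ grow at least like $|t|^{p-1}$, whereas $s_\pm$ are finite. Both limits are therefore zero, and $h^{(p-1)}\equiv0$. Then $h$ is a polynomial of at most linear growth, so it is affine. This contradicts $s_-<s_+$ and proves the claim.

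By (2) and Lemma 3, almost every dataset satisfies $v_\sigma<\beta_\sigma$ for all $\sigma$. For such a dataset,
$$v_\sigma^\lambda<\beta_\sigma\quad\text{for all }\sigma\text{ and all sufficiently small }\lambda>0.\tag{A.1}$$
Lemma 1 now gives Part 1.

**Step 2: Generic inputs determine the network function.** This is a dimension count of the kind used by Sontag (2002). Consider the tame set
$$Z=\{(\theta,\theta',X):\ F_\theta\not\equiv F_{\theta'},\ \ F_\theta(X)=F_{\theta'}(X)\}.$$
The zero set of a nonzero analytic function on $\mathbb R^d$ has empty interior. So each fiber of $Z$ over $(\theta,\theta')$ has dimension at most $m(d-1)$. By (T3) and (C2.2),
$$\dim Z\le2P+m(d-1)<md.$$
The projection of $Z$ to the space of inputs is therefore null. For every $X$ outside this projection, two networks with the same predictions agree on all of $\mathbb R^d$.

**Step 3: A tie forces a constant network.** Fix such an $X$ and fix $\lambda>0$. By (T2), for $Y$ outside a null set, the functions $v_\pm^\lambda$ are differentiable in $Y$ and have equal gradients if they have equal values.

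Suppose that $v_+^\lambda=v_-^\lambda$ at such a $Y$. Let $\theta^\pm$ minimize $\ell_\lambda$ over $\Theta_\pm$. For every $Y'$,
$$v^\lambda_\pm(X,Y')\le\sum_i\phi\big(F_{\theta^\pm}(x_i)-y_i'\big)+\lambda\|\theta^\pm\|^2,$$
with equality at $Y'=Y$. Hence $\partial v_\pm^\lambda/\partial y_i=-\phi'(F_{\theta^\pm}(x_i)-y_i)$. Since $\phi'$ is injective, the two networks have the same predictions. By Step 2, $F_{\theta^+}\equiv F_{\theta^-}$.

For every $\theta$ and $x$,
$$\lim_{t\to\infty}\frac{F_\theta(tx)+F_\theta(-tx)}t=(s_+-s_-)\sum_ja_j\,|w_j^Tx| .$$
The right side is nonnegative for $\theta^+$ and nonpositive for $\theta^-$, so it vanishes identically for both. Every neuron of $\theta^+$ therefore has $a_j=0$ or $w_j=0$, and $F_{\theta^+}$ is constant. Constant functions are realized on $\partial\Theta_+$. Thus $v_+^\lambda\ge\ell(\theta^+)\ge\beta_+$.

**Step 4: All small values of $\lambda$.** By Step 3 and Fubini's theorem, the tame set
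$$B=\{(X,Y,\lambda):\ \lambda>0,\ \ v_+^\lambda=v_-^\lambda<\beta_+\}$$
is null. By Fubini's theorem again, its slice in $\lambda$ is null for almost every dataset. That slice is then finite, by (T3).

Choose $\lambda_0>0$ so that $(0,\lambda_0)$ misses the slice and (A.1) holds on $(0,\lambda_0)$. For these $\lambda$ we have $v_+^\lambda\ne v_-^\lambda$. The pattern $\sigma$ with the larger value satisfies $\inf\ell_\lambda<v_\sigma^\lambda<\beta_\sigma$, and Lemma 1 gives Part 2. ∎

## A3 Proof of Theorem 3

The bound is trivial if $n\le P$, so assume $m\ge n>P$. By (2), $\inf\ell>0$ almost surely. By Fubini's theorem, for almost every $X$ the dataset almost surely avoids the set $\mathcal N$ of Proposition 1.

If in addition $v_+<\beta_+$ and $v_-<\beta_-$, that proposition gives $v_+\ne v_-$, and (1) follows. The map $Y\mapsto-Y$ preserves the Gaussian law and exchanges the two patterns. It therefore suffices to prove
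$$\mathbb P(v_+=\beta_+)\le2^P(3/4)^n.\tag{A.2}$$
This estimate is in the spirit of tail bounds for conic intrinsic volumes (Amelunxen et al., 2014). We prove it directly.

**Step 1: Without a barrier, a projection lands in a small set.** Let $\Pi$ be the Euclidean projection onto $C$. Recall that $p=\Pi(y)$ exactly when
$$p\in C,\qquad\langle p-y,z\rangle\ge0\ \text{ for all }z\in C,\qquad\langle p-y,p\rangle=0.\tag{A.3}$$
Let $A\subseteq C$ be the closure of the set of prediction vectors of $\Theta_+$. It is tame, has dimension at most $P$, and is invariant under positive scaling.

Suppose that $v_+=\beta_+$. Lemma 3 gives a point $f\in A$ nearest to $Y$ with $\langle f-Y,z\rangle\ge0$ on $C$. Since $f$ is optimal among its positive multiples, $\langle f-Y,f\rangle=0$. Hence $f=\Pi(Y)$, and $Y$ belongs to
$$E=\{y:\Pi(y)\in A\}.$$

**Step 2: The set $E$ has small Gaussian measure.** By Carathéodory's theorem, every conic combination of the generators of $C$ can be written with at most $m$ of them. So $C$, $\Pi$ and $E$ are tame.

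Define the Lipschitz map $T(y)=y+\Pi(y)$. If $y\in E$ and $p=\Pi(y)$, then (A.3) gives $\Pi(y-p/2)=p/2\in A$. Thus $y-p/2\in E$ and $T(y-p/2)=y$, which shows that $E\subseteq T(E)$. Also by (A.3),
$$\|T(y)\|^2=\|y\|^2+3\|\Pi(y)\|^2 .$$

By (T2), almost every point of $E$ lies in an open subset of $E$ on which $\Pi$ is $C^1$. There $D\Pi$ has rank at most $P$, because $\Pi$ takes values in $A$. It has operator norm at most one, because $\Pi$ is 1-Lipschitz. So $D\Pi$ has at most $P$ nonzero eigenvalues, all of modulus at most one, and $|\det DT|\le2^P$.

Let $\gamma$ be the standard Gaussian density. The area formula for Lipschitz maps gives
$$\mathbb P(Y\in E)\le\int_{T(E)}\gamma\le\int_E\gamma(T(y))\,|\det DT(y)|\,dy\le2^P\,\mathbb E\,e^{-3\|\Pi(Y)\|^2/2}.$$

By Lemma 2(b), $C$ contains the cone $Q$ generated by those $e_i$ for which $x_i$ is a vertex. Therefore
$$\|\Pi(Y)\|^2=\|Y\|^2-\operatorname{dist}(Y,C)^2\ \ge\ \|Y\|^2-\operatorname{dist}(Y,Q)^2=\sum_{i:\ x_i\text{ is a vertex}}\max\{y_i,0\}^2 .$$
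The $n$ terms on the right are independent, and
$$\mathbb E\,e^{-3\max\{y_i,0\}^2/2}=\tfrac12+\tfrac14=\tfrac34 .$$
This proves (A.2), and with it Theorem 3. ∎
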